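\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\D}{\tilde{D}_{q,\omega}}
\newcommand{\dt}{\,\tilde{d}_{q,\omega}t}
\newcommand{\ab}{[a,b]_{q,\omega}}

\title[The Hahn symmetric Euler--Lagrange equation]
{The Hahn Symmetric Euler--Lagrange Equation:\\
A Direct Proof and the Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{39A13, 49K05}

\keywords{Hahn's symmetric calculus, Euler--Lagrange difference equations,
one-point variations, quantum calculus.}


\begin{document}

\begin{abstract}
We give a short proof of the Euler--Lagrange equation of Brito da Cruz,
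Martins and Torres for fixed-endpoint problems in Hahn's symmetric calculus,
using only part of their hypotheses. Changing an extremizer at one point
changes two terms of the functional, and differentiating these two terms gives
the equation. At the fixed point of $\sigma(t)=qt+\omega$ it follows by a limit.
We need no integration by parts, no differentiation under the integral sign
and no fundamental lemma. The equation is obtained on the whole Hahn symmetric
interval unless one endpoint is an even iterate of the other under $\sigma$.
In that case the published statement is false, and the same proof gives the
equation at exactly those points where it is a necessary condition.
\end{abstract}

\maketitle


\section{Introduction}

Quantum calculus works with difference quotients in place of derivatives, so
its variational problems admit functions that need not even be continuous.
Cadzow \cite{Cadzow} treated such problems on a uniform lattice, Bangerezako
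\cite{Bangerezako} on a $q$-lattice, and Malinowska and Torres \cite{MT} for
the operator of Hahn \cite{Hahn}; see also \cite{Higher,General,MM}.
The symmetric theory is due to Brito da Cruz and Martins \cite{qsym} in the
$q$-case, and to Brito da Cruz, Martins and Torres \cite{BMT} in Hahn's case.
It is also presented in the thesis \cite{Thesis}.

Fix $q\in\,]0,1[$, $\omega\geq 0$, an interval $I$ containing
$\omega_0:=\omega/(1-q)$, points $a<b$ of $I$, and $\alpha,\beta\in\mathbb{R}$.
Write $\sigma(t):=qt+\omega$, $y^\sigma:=y\circ\sigma$, and
\[
\langle y\rangle(t):=\bigl(t,\,y^\sigma(t),\,\D[y](t)\bigr).
\]
With the definitions recalled in Sections~\ref{Pre} and~\ref{M},
the problem studied in \cite{BMT} is
\begin{equation}
\label{P}\tag{P}
\begin{gathered}
\mathcal{L}(y)=\int_a^b L\bigl(\langle y\rangle(t)\bigr)\dt
\longrightarrow\text{extremize},\\
y\in\mathcal{Y}^1,\qquad y(a)=\alpha,\quad y(b)=\beta .
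\end{gathered}
\end{equation}
The hypotheses made there are:
\begin{enumerate}
\item[(H1)] $L(t,\cdot,\cdot)\in C^1(\mathbb{R}^2,\mathbb{R})$ for each $t\in I$;
\item[(H2)] for each admissible $y$, the function $L\circ\langle y\rangle$
is continuous at $\omega_0$;
\item[(H3)] for each admissible $y$, both $\partial_2L\circ\langle y\rangle$
and $\partial_3L\circ\langle y\rangle$ are of class $\mathcal{Y}^1$;
\item[(H4)] for each admissible $y$ and each admissible variation $\eta$, the
function $g(t,\epsilon):=L(\langle y+\epsilon\eta\rangle(t))$ is differentiable
at $\epsilon=0$ uniformly in $t\in\ab$, and the integrals from $\omega_0$ to
$a$ and to $b$ of $\partial_2g(\cdot,0)$ and, for small $\epsilon$,
of $g(\cdot,\epsilon)$ exist.
\end{enumerate}
Here (H4) collects conditions 1--3 of \cite[Lemma~3.7]{BMT}.
The main theorem of that paper \cite[Theorem~3.8]{BMT} asserts that,
under (H1)--(H4), every local extremizer $y_*$ satisfies
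\begin{equation}
\label{EL}
\partial_2L\bigl(\langle y_*\rangle(t)\bigr)
=\D\Bigl[\tau\mapsto\partial_3L\bigl(\langle y_*\rangle(\sigma(\tau))\bigr)\Bigr](t)
\end{equation}
at every point $t$ of the Hahn symmetric interval $\ab$.

The proof in \cite{BMT}, which is the only one we know, follows Lagrange's
scheme, as do the proofs for the nonsymmetric operator in \cite{Higher,MM,MT}.
It computes the first variation in an arbitrary direction, which takes an
integral inequality and a lemma on differentiating under the integral sign.
It then integrates by parts, which takes a product rule and a fundamental
theorem of calculus. It ends with a fundamental lemma, proved by cases.

We omit all three stages. The functional is a series, and each free value of
$y$ occurs in just two of its terms. Setting the derivative with respect to
that value equal to zero already gives \eqref{EL}. Hypothesis (H4) is never
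used, and (H3) is used only along $y_*$ and only for $t=\omega_0$.

The device is old. Varying a single ordinate is Euler's method \cite{Euler}
(see \cite{Fraser}), and the resulting two-term identity is the familiar
discrete Euler--Lagrange equation \cite{Cadzow,MW}. Test functions supported
at one point also occur in the proofs of the fundamental lemmas
\cite[Lemma~3.1]{MT} and \cite[Lemma~3.4]{BMT}. The saving here comes from
inserting such a function before differentiating.

The direct argument also shows that the statement needs a correction.
If one endpoint is an even iterate of the other under $\sigma$, then all but
finitely many terms of $\mathcal{L}$ cancel, and \eqref{EL} can fail under
(H1)--(H4). We prove \eqref{EL} on a set $T$, which equals $\ab$ in every
other case (Theorem~\ref{Euler}), and we give a counterexample at every point
of $\ab\setminus T$ (Proposition~\ref{sharp}). Thus the assertion of
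\cite{BMT} is proved for every choice of $a$, $b$ and $t$ for which it is true.

Section~\ref{Pre} recalls the difference operator and the integral.
In Section~\ref{M} we define $T$ and prove the necessary condition.
We also check that the equation on $T$ is enough for the sufficient condition
of \cite{BMT}, which concerns convex or concave Lagrangians and suitably
placed endpoints (Theorem~\ref{Suff}). The counterexample is in
Section~\ref{Linked}. No result from the literature is used beyond
elementary calculus.


\section{Hahn's symmetric calculus}
\label{Pre}

We need only two definitions from \cite{BMT}. For $k\in\mathbb{Z}$,
\begin{equation}
\label{sigma}
\sigma^k(t)-\omega_0=q^k(t-\omega_0).
\end{equation}
Hence $\sigma(I)\subseteq I$, and the forward iterates of a point
$t\neq\omega_0$ tend strictly monotonically to $\omega_0$. Put
\[
\mu(t):=\sigma^{-1}(t)-\sigma(t)=(q^{-1}-q)(t-\omega_0),
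\]
so that $\mu(\sigma^k(t))=q^k\mu(t)$.

\begin{definition}
The Hahn symmetric derivative of $f:I\to\mathbb{R}$ is
\[
\D[f](t):=\frac{f(\sigma^{-1}(t))-f(\sigma(t))}{\mu(t)},
\qquad t\in\sigma(I)\setminus\{\omega_0\},
\]
together with $\D[f](\omega_0):=f'(\omega_0)$ when this classical
derivative exists.
\end{definition}

\begin{definition}
The Hahn symmetric integral is
$\int_a^b:=\int_{\omega_0}^b-\int_{\omega_0}^a$, where
\[
\int_{\omega_0}^x f(t)\dt
:=\mu(x)\sum_{n=0}^{\infty}q^{2n+1}f\bigl(\sigma^{2n+1}(x)\bigr).
\]
\end{definition}

If $f$ is continuous at $\omega_0$, then the values $f(\sigma^{2n+1}(x))$ are
bounded and the series converges absolutely. Its $n$th term, with the factor
$\mu(x)$, is $\mu(t)f(t)$ at $t=\sigma^{2n+1}(x)$. Set
\[
[x]_{q,\omega}:=\{\sigma^{2n+1}(x):n\geq0\}\cup\{\omega_0\},
\qquad \ab:=[a]_{q,\omega}\cup[b]_{q,\omega}.
\]
For such $f$ the definition then reads
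\begin{equation}
\label{sum}
\int_a^b f(t)\dt=\sum_{t\in\ab}w(t)\mu(t)f(t),
\qquad w:=\mathbf{1}_{[b]_{q,\omega}}-\mathbf{1}_{[a]_{q,\omega}},
\end{equation}
where $\mathbf{1}_E$ is the indicator function of $E$.


\section{Hahn's symmetric variational calculus}
\label{M}

As in \cite{BMT}, a function $y$ is of class $\mathcal{Y}^1$ if $y$ and $\D[y]$
are bounded on $\ab$ and continuous at $\omega_0$. In particular,
$y'(\omega_0)$ exists. We write
\[
\|y\|_1:=\sup_{t\in\ab}|y(t)|+\sup_{t\in\ab}\bigl|\D[y](t)\bigr|.
\]

\begin{definition}
A function $I\to\mathbb{R}$ of class $\mathcal{Y}^1$ is \emph{admissible} if it
meets the boundary conditions of \eqref{P}, and is an \emph{admissible
variation} if it vanishes at $a$ and $b$. An admissible $y_*$ is a \emph{local
extremizer} if, for some $\delta>0$, it minimizes or maximizes $\mathcal{L}$
among the admissible $y$ with $\|y-y_*\|_1<\delta$.
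\end{definition}

\begin{definition}
\label{def:T}
The endpoints are \emph{linked} if $\{a,b\}=\{x,\sigma^{2m}(x)\}$ for some $x$
and some integer $m\geq1$. We put
\[
T:=\begin{cases}
\ab & \text{if the endpoints are not linked},\\
\{\sigma^{2n+1}(x):0\leq n\leq m-2\} & \text{if they are linked}.
\end{cases}
\]
\end{definition}

For linked endpoints we have $x\neq\omega_0$, and the two sets
$[a]_{q,\omega}$ and $[b]_{q,\omega}$ differ only in the $m$ points
\begin{equation}
\label{nodes}
\sigma(x),\ \sigma^3(x),\ \ldots,\ \sigma^{2m-1}(x).
\end{equation}
So $w$ has the same value, $1$ or $-1$, at all these points and vanishes
elsewhere. The set $T$ consists of all of them but the last.


\subsection{A Basic Lemma}

\begin{lemma}
\label{free}
If $t\in T\setminus\{\omega_0\}$, then $\sigma(t)\notin\{a,b\}$ and
$w(t)=w(\sigma^2(t))\neq0$.
\end{lemma}

\begin{proof}
If the endpoints are linked, then $t$ and $\sigma^2(t)$ both appear in
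\eqref{nodes}, and $\sigma(t)$ lies strictly between $a$ and $b$.
Otherwise, write $t=\sigma^{2n+1}(x)$ with $x\neq\omega_0$ an endpoint,
and let $x'$ be the other endpoint. An equality $\sigma^i(x)=\sigma^j(x')$
with $i-j$ even would make the endpoints equal or linked. Hence
$\sigma(t)\neq x'$, and $t$ and $\sigma^2(t)$ lie in $[x]_{q,\omega}$ but not
in $[x']_{q,\omega}$. Finally, $\sigma(t)\neq x$ by \eqref{sigma}.
\end{proof}


\subsection{Optimality Conditions}

Given an admissible $y_*$, define on $\sigma(I)$
\[
A:=\partial_2L\circ\langle y_*\rangle,\qquad
P:=\partial_3L\circ\langle y_*\rangle .
\]
Equation \eqref{EL} says that $A(t)=\D[P^\sigma](t)$.
For $t\neq\omega_0$ this means
\begin{equation}
\label{EL2}
\mu(t)A(t)=P(t)-P(\sigma^2(t)).
\end{equation}

\begin{theorem}[The Hahn symmetric Euler--Lagrange equation]
\label{Euler}
Assume \textup{(H1)} and \textup{(H2)}, and let $y_*$ be a local extremizer
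of \eqref{P}.
\begin{enumerate}
\item Equation \eqref{EL} holds at every $t\in T\setminus\{\omega_0\}$.
\item Suppose that the endpoints are not linked, and that $A$ is continuous
and $P$ is differentiable at $\omega_0$, as is the case under \textup{(H3)}.
Then \eqref{EL} holds at $\omega_0$ too, and so on all of $\ab$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $t\in T\setminus\{\omega_0\}$, and put $s:=\sigma^2(t)$ and
$\eta:=\mathbf{1}_{\{\sigma(t)\}}$. The function $\eta$ vanishes near
$\omega_0$, and the only nonzero values of $\eta^\sigma$ and $\D[\eta]$ are
\[
\eta^\sigma(t)=1,\qquad \D[\eta](t)=-\frac{1}{\mu(t)},\qquad
\D[\eta](s)=\frac{1}{\mu(s)}.
\]
Thus $\eta\in\mathcal{Y}^1$, and $\eta(a)=\eta(b)=0$ by Lemma~\ref{free}.
Since $\|\epsilon\eta\|_1=|\epsilon|\,\|\eta\|_1$, the function
$\phi(\epsilon):=\mathcal{L}(y_*+\epsilon\eta)$ has a local extremum at $0$.

By (H2), $\phi(\epsilon)$ is a sum of the form \eqref{sum}. Only its terms at
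$t$ and $s$ depend on $\epsilon$, and $w(s)=w(t)\neq0$ by Lemma~\ref{free}.
Therefore, with $u:=y_*^\sigma$, $v:=\D[y_*]$ and a constant $C$,
\[
\frac{\phi(\epsilon)}{w(t)}
=C+\mu(t)\,L\Bigl(t,u(t)+\epsilon,v(t)-\frac{\epsilon}{\mu(t)}\Bigr)
+\mu(s)\,L\Bigl(s,u(s),v(s)+\frac{\epsilon}{\mu(s)}\Bigr).
\]
This is differentiable by (H1), and $\phi'(0)=0$ gives
$\mu(t)A(t)-P(t)+P(s)=0$, which is \eqref{EL2}.

(2) Choose an endpoint $x\neq\omega_0$, and let $t=\sigma^{2n+1}(x)$ with
$n\to\infty$, so that $h:=t-\omega_0\to0$. By \eqref{EL2} and \eqref{sigma},
\[
A(t)=\frac{P(\omega_0+h)-P(\omega_0+q^2h)}{(q^{-1}-q)h}
\longrightarrow\frac{1-q^2}{q^{-1}-q}\,P'(\omega_0)=qP'(\omega_0).
\]
Hence $A(\omega_0)=qP'(\omega_0)=(P^\sigma)'(\omega_0)=\D[P^\sigma](\omega_0)$.
\end{proof}

Taking $\omega=0$, and writing $\tilde{D}_q:=\tilde{D}_{q,0}$, we obtain the
equation of \cite{qsym}.

\begin{corollary}[The $q$-symmetric Euler--Lagrange equation]
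Let $\omega=0$, assume \textup{(H1)--(H3)}, and suppose that
$a\neq q^{2k}b$ for all $k\in\mathbb{Z}$. Then every local extremizer $y$
of \eqref{P} satisfies, for all $t\in[a,b]_{q,0}$,
\[
\partial_2L\bigl(t,y(qt),\tilde{D}_q[y](t)\bigr)
=\tilde{D}_q\Bigl[\tau\mapsto
\partial_3L\bigl(q\tau,y(q^2\tau),\tilde{D}_q[y](q\tau)\bigr)\Bigr](t).
\]
\end{corollary}

Restricting the equation to $T$ costs nothing in the sufficient condition
\cite[Theorem~3.10]{BMT}. That result assumes $a,b\in[c]_{q,\omega}$ for some
$c$, so that either one endpoint is $\omega_0$ or the endpoints are linked.
Both cases are covered below. The proof is the convexity argument of
\cite{BMT}, with a telescoping sum in place of integration by parts.

\begin{theorem}
\label{Suff}
Assume \textup{(H1)} and \textup{(H2)}, and let $L(t,\cdot,\cdot)$ be convex
(resp.\ concave) for each $t$. Suppose that $a\leq\omega_0\leq b$ or that the
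endpoints are linked. Then an admissible $y_*$ satisfying \eqref{EL} on $T$
is a global minimizer (resp.\ maximizer) of \eqref{P}.
\end{theorem}

\begin{proof}
It is enough to treat the convex case. Under either assumption on the
endpoints, $w=1$ only to the right of $\omega_0$ and $w=-1$ only to the left,
so $w\mu\geq0$. Let $\eta$ be an admissible variation and put
$B(t):=P(t)\eta(\sigma^{-1}(t))$, so that $B(\sigma(a))=B(\sigma(b))=0$.
If $w(t)\neq0$, then either \eqref{EL2} holds, or $t$ is the last point of
\eqref{nodes} and $\eta^\sigma(t)=0$. In both cases
\[
\mu(t)\bigl(A(t)\eta^\sigma(t)+P(t)\D[\eta](t)\bigr)=B(t)-B(\sigma^2(t)).
\]
By convexity and \eqref{sum},
\[
\mathcal{L}(y_*+\eta)-\mathcal{L}(y_*)
\geq\sum_{t\in\ab}w(t)\bigl(B(t)-B(\sigma^2(t))\bigr)
=B(\sigma(b))-B(\sigma(a))=0.
\]
Indeed, for linked endpoints the sum is finite and telescopes. Otherwise
\eqref{EL} at $\omega_0$ includes the differentiability of $P^\sigma$ there.
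Then $B$ is continuous at $\omega_0$, and the part of the sum belonging to an
endpoint $x$ telescopes to $\pm(B(\sigma(x))-B(\omega_0))$, with the plus sign
for $b$ and the minus sign for $a$.
\end{proof}


\subsection{Linked Endpoints}
\label{Linked}

It remains to show that the set $T$ in Theorem~\ref{Euler} cannot be enlarged,
even under all the hypotheses of \cite{BMT}.

\begin{proposition}
\label{sharp}
For any linked endpoints and any $\alpha,\beta$, there is a polynomial
Lagrangian satisfying \textup{(H1)--(H4)} for which every admissible function
is a global extremizer and violates \eqref{EL} at every point of
$\ab\setminus T$.
\end{proposition}

\begin{proof}
The set $T$ is finite. Let $\chi(t):=\prod_{\tau\in T}(t-\tau)$, with
$\chi=1$ if $T$ is empty, and let $L(t,u,v):=\chi(t)u$. Hypotheses (H1) and
(H2) are clear. We have $\partial_2L=\chi$ and $\partial_3L=0$, and $\D$ maps
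polynomials to polynomials, as one sees from \eqref{sigma} on the powers of
$t-\omega_0$. This gives (H3). Hypothesis (H4) holds because $g$ is affine in
$\epsilon$, with coefficients continuous at $\omega_0$.

Let $r:=\sigma^{2m-1}(x)$ be the last point of \eqref{nodes}. Since $\chi$
vanishes at the others, \eqref{sum} gives
\[
\mathcal{L}(y)=w(r)\mu(r)\chi(r)\,y\bigl(\sigma^{2m}(x)\bigr).
\]
As $\sigma^{2m}(x)$ is an endpoint, $\mathcal{L}$ is constant on the set of
admissible functions. This set is nonempty, since it contains an affine
function. But \eqref{EL} reads $\chi(t)=0$, which holds only on $T$.
\end{proof}

\begin{ex}
Take $q=\frac12$, $\omega=0$, $I=\mathbb{R}$, $a=1$, $b=4$ and $L(t,u,v)=u$.
Then $\int_1^4f(t)\dt=3f(2)$, so $\mathcal{L}(y)=3y(1)=3\alpha$ for every
admissible $y$. Equation \eqref{EL} would say that $1=0$.
\end{ex}

\begin{remark}
The error in \cite{BMT} enters through the fundamental lemma
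\cite[Lemma~3.4]{BMT}. Case 1(a) of its proof takes for granted that a
one-point test function vanishes at both endpoints and contributes to only one
of the two series. For linked endpoints this can fail. The polynomial $\chi$
is a counterexample to that lemma: it does not vanish on all of $\ab$, yet
$\int_a^b\chi(t)\eta^\sigma(t)\dt=0$ whenever $\eta$ is continuous at
$\omega_0$ and $\eta(a)=\eta(b)=0$.
\end{remark}


\end{document}
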